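# Multiscale Fréchet Estimation of Time-Varying Covariance Matrices From Sparse Data, With Sharp Rates in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-sectional studies of development, each subject supplies a $p$-vector at a single random age, and one wants to know how the covariance matrix changes with age. The error bound of Petersen, Deoni and Müller for local Fréchet estimation concerns fixed $p$ and inherits the error of a pilot estimate of the mean. We determine the minimax Frobenius risk, up to constants, for every sample size and dimension, assuming a Hölder mean, a Hölder covariance function and sub-Gaussian errors. The cost of an unknown rough mean falls polynomially with the effective rank of the errors. The optimal rate can therefore be faster than the sharp scalar rate, and unattainable by any estimator that works entry by entry. We attain it by smoothing differences of close pairs at many scales and clipping the eigenvalues of the increments between scales. When the effective rank is at least $\log n$, adaptation to the smoothness of the mean is free.

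## 1. Introduction

Imaging studies of the infant brain often obtain just one scan per child. Each scan measures many regions, whose age-dependent covariances describe how they mature together. Without replicates at a given age, variation between children must be separated from variation of the mean curve. We ask how much this separation costs, and how the cost depends on the number of regions.

Petersen, Deoni and Müller (2019) subtract an estimated mean and apply local Fréchet regression to the outer products of the residuals. Their Theorem 1 assumes fixed $p$ and bounded observations whose density is twice differentiable in age. At an interior age it gives Frobenius error
$$O_p\big(h^2+(nh)^{-1/2}+q_n\big),$$
where $h$ is the bandwidth and $q_n$ is the error of the mean estimate. Later theory for local Fréchet regression includes uniform rates (Chen and Müller, 2022) and nonasymptotic bounds (Im and Kurisu, 2026), for responses that are observed directly.

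For a smooth mean, residual smoothing is known to be insensitive to the pilot estimate (Fan and Yao, 1998; Yin et al., 2010). Rough means were treated for scalar responses by Wang et al. (2008) under a fixed design, and by Shen et al. (2020) under a random design. The latter is the closest result to ours. For an $\alpha$-Hölder mean and a $\beta$-Hölder variance, it gives the minimax squared error
$$n^{-\frac{2\beta}{2\beta+1}}+n^{-\frac{8\alpha\beta}{4\alpha\beta+2\alpha+\beta}}.\tag{1.1}$$
Aronow and Lopatto (2026) and Dobriban et al. (2026) study a constant scalar variance with several covariates. For large matrices, Chen and Leng (2016) estimate sparse dynamic covariances, and Liu, Song and Feng (2026) use differencing for long-run covariances.

Applying a scalar method to each entry gives (1.1) as the average squared error per entry. We show that this can be improved without any sparsity. For errors of effective rank $r$, in the sense of (A3) below, the minimax rate is
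$$\min\left\{\frac1r,\ \ n^{-\frac{2\beta}{2\beta+1}}+\min\Big[(rn^2)^{-\frac{4\alpha\beta}{4\alpha\beta+2\alpha+\beta}},\ (r^{1-2\alpha}n^{4\alpha})^{-\frac{\beta}{\alpha+\beta}}\Big]\right\}.\tag{1.2}$$
For bounded $r$ this reduces to the known rate (1.1). To our knowledge, the dependence on $r$, the estimator attaining it and the matching lower bound are new.

Section 2 constructs the estimator. Section 3 states the risk bounds, an adaptive version and a lower bound for entrywise methods. Section 4 contains the proofs.

## 2. Covariance Regression Without a Pilot Mean

### 2.1. Preliminaries

Let $(X_i,Y_i)\in[0,1]\times\mathbb R^p$, $i=1,\dots,n$, be i.i.d., with $n\ge2$. Write
$$\mu(x)=E(Y_i\mid X_i=x),\qquad \Sigma(x)=\operatorname{Cov}(Y_i\mid X_i=x),\qquad \varepsilon_i=Y_i-\mu(X_i).$$
The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $d_F$ is the Frobenius metric. We write $\mathcal S_p$ for the nonnegative definite cone and $\Pi_{\mathcal A}$ for Frobenius projection onto a closed convex set $\mathcal A$. The map $\Pi_\tau$ clips the eigenvalues of a symmetric matrix to $[-\tau,\tau]$. It is the projection onto the operator norm ball of radius $\tau$.

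We scale the data so that $\operatorname{tr}\Sigma(x)\le1$ and $\|\Sigma(x)\|_{\rm op}\le1/r$ for an integer $1\le r\le p$. For measurements with variances of order one, this amounts to dividing by $\sqrt p$. Then $d_F^2$ is the average squared error over the $p^2$ entries on the original scale, and $r\asymp p$ if the original eigenvalues are bounded. The target lies in
$$\mathcal C=\{S\in\mathcal S_p:\|S\|_F^2\le1/r\}.$$

Fix $x\in[0,1]$, $h\in(0,1/2]$ and $\ell=\lceil\beta\rceil-1$. Relabel the $m$ observations with ages in $I=[x-h,x+h]\cap[0,1]$ so that $X_1<\dots<X_m$. With $u_i=(X_i-x)/h$ and $\mathbf u_i=(1,u_i,\dots,u_i^\ell)^\top$, the local polynomial weights for a kernel $K$ are
$$w_i=K(u_i)(1,0,\dots,0)\Lambda^{-1}\mathbf u_i,\qquad \Lambda=\sum_{i\le m}K(u_i)\mathbf u_i\mathbf u_i^\top.$$
They reproduce polynomials of degree $\ell$. In particular, $\omega:=m\max_i|w_i|\ge1$. For $\ell=1$, the estimator of Petersen, Deoni and Müller is
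$$\Pi_{\mathcal S_p}\Big(\sum_i w_i\{Y_i-\hat\mu(X_i)\}\{Y_i-\hat\mu(X_i)\}^\top\Big).\tag{2.1}$$

### 2.2. Raw Covariances From Closest Pairs

As in Robins et al. (2008) and Shen et al. (2020), we remove the mean by differencing unusually close observations. For $N\le m/2$, divide $\{1,\dots,m\}$ by a fixed rule into $N$ consecutive blocks of size $\lfloor m/N\rfloor$ or $\lceil m/N\rceil$. In block $b$, let $(a,a+1)$ be the adjacent pair with the smallest age gap. Set
$$\hat C_b=\tfrac12(Y_{a+1}-Y_a)(Y_{a+1}-Y_a)^\top,\qquad W_b=\sum_{i\in b}w_i,\qquad \hat S_N=\sum_bW_b\hat C_b.$$
Thus $\hat S_N$ is the weighted Fréchet mean of the $\hat C_b$ among symmetric matrices. Two observations, made precise in Section 4, guide the construction.

**Remark 1.** The selected gaps have order $N/(n^2h)$. The mean therefore creates a bias whose *nuclear* norm is at most of order
$$t_N=\{N/(n^2h)\}^{2\alpha}.$$

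**Remark 2.** The noise has Frobenius norm of order $N^{-1/2}$. For $N\ge r$, its *operator* norm has the smaller order
$$\sigma_N=(rN)^{-1/2}.$$
A bias of small nuclear norm can be large in only a few directions. A few very close pairs can reveal those directions, while the remaining directions benefit from using more pairs.

### 2.3. Multiscale Fréchet Estimation

Choose an integer $\nu\ge r$ and a constant $A$. Put $N_0=\min(\nu,\lfloor m/2\rfloor)$ and $N_j=2^jN_0$, and let $J$ be the largest index with $N_J\le m/2$. Define
$$\hat\Sigma_h(x)=\Pi_{\mathcal C}\Big(\Pi_{\tau_0}(\hat S_{N_0})+\sum_{j=1}^J\Pi_{\tau_j}(\hat S_{N_j}-\hat S_{N_{j-1}})\Big),\tag{2.2}$$
where $\tau_0=A\omega/r$ and $\tau_j=A\omega\sigma_{N_j}$ for $j\ge1$. If $m<2r$ or $\Lambda$ is singular, set $\hat\Sigma_h(x)=0$.

The result is always a covariance matrix and requires $O(\log n)$ eigendecompositions. Its telescoping form is familiar from multilevel Monte Carlo (Giles, 2008), and comparing estimates across scales goes back to Lepski (1991).

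## 3. Theoretical Results

Fix $\alpha\in(0,1]$, $\beta,L>0$ and $0<f_0\le1\le f_1$, and let $M\ge0$. Our conditions are as follows.

- **(A1)** $K$ is a bounded, even probability density that vanishes outside $[-1,1]$.
- **(A2)** The ages have a density $f$ with $f_0\le f\le f_1$ on $[0,1]$.
- **(A3)** For some $\Gamma\in\mathcal S_p$ with $\operatorname{tr}\Gamma\le1$ and $\|\Gamma\|_{\rm op}\le1/r$, and for all $u,y$,
$$E(e^{u^\top\varepsilon_i}\mid X_i=y)\le e^{u^\top\Gamma u/2}.$$
- **(A4)** $\|\mu(y)-\mu(z)\|\le L|y-z|^\alpha$ for all $y,z$.
- **(A5)** $\Sigma$ has $\ell$ derivatives, and $\|\Sigma^{(\ell)}(y)-\Sigma^{(\ell)}(z)\|_F\le M|y-z|^{\beta-\ell}$ for all $y,z$.

Let $\mathcal P$ be the class of laws satisfying (A2)–(A5). Condition (A3) implies $\Sigma(y)\preceq\Gamma$, so $\Sigma(y)\in\mathcal C$. Bounded observations satisfy it after rescaling, by Hoeffding's lemma. Coordinatewise Hölder bounds on the original scale imply (A4) and (A5) after division by $\sqrt p$. Neither a smooth design density nor a density for $Y_i$ is required.

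Constants $c,C>0$ may depend on $\alpha,\beta,L,f_0,f_1,K$ and the threshold constants. They never depend on $n,p,r,M,h$ or $x$. Define
$$Q(h)=\min\Big\{(rn^2h)^{-\frac{4\alpha}{4\alpha+1}},\ \frac1r\Big(\frac{r}{n^2h}\Big)^{2\alpha}\Big\},\qquad v(h)=\frac1{nh}+Q(h),$$
$$\psi=\min\Big\{\frac1r,\ \inf_{0<h\le1/2}\big[M^2h^{2\beta}+v(h)\big]\Big\}.$$
The solution of $t_N=\sigma_N$ is $N_*=r^{-1}(rn^2h)^{4\alpha/(4\alpha+1)}$. Put $\bar N=\max(r,N_*)$.

**Theorem 1.** *Assume (A1)–(A5) and fix $A\ge A_0$, where $A_0$ depends only on $\beta$. Take $\nu=\lceil\bar N\rceil$. If $r\ge\log n$, one may instead take $\nu=r$. For every $x\in[0,1]$ and $h\in(0,1/2]$,*
$$E\,d_F^2\big(\hat\Sigma_h(x),\Sigma(x)\big)\le C\min\Big\{\frac1r,\ M^2h^{2\beta}+\frac1{nh}+Q(h)\Big\}.$$

**Theorem 2.** *For every $x\in[0,1]$,*
$$\inf_{T}\sup_{\mathcal P}E\,d_F^2\big(T,\Sigma(x)\big)\ge c\psi,$$
*where the infimum is over all estimators. This holds even if the ages are known to be uniform. If the errors are also required to be Gaussian, it holds with $c\psi/\log^2n$ on the right.*

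**Corollary 1.** *The minimax risk has order $\psi$. For $M=1$, it has order (1.2).*

When $\alpha\ge1/4$ and $nh\ge1$,
$$Q(h)\le\sigma_{N_*}^2\le(n^2h)^{-1/2}\le(nh)^{-1}.\tag{3.1}$$
For $\beta=2$ and fixed $M$, Theorem 1 then gives error $O_p(h^2+(nh)^{-1/2})$, with no term $q_n$, in every dimension and up to the boundary.

To see the effect of dimension, take $M=1$, $s=2\beta/(2\beta+1)$ and $r\asymp n^\gamma$ with $0\le\gamma<s$. By (1.2), the usual nonparametric rate $n^{-s}$ is attainable exactly when
$$\alpha\ge\min\Big\{\frac{s}{4(1+\gamma)},\ \frac{s-\gamma}{2(1+s-\gamma)}\Big\}.$$
This threshold starts at the scalar value $s/4$, changes form at $\gamma=s/2$, and tends to zero as $\gamma\uparrow s$.

The next result shows that the gain requires combining information across entries. Call a symmetric estimator $T$ *entrywise* if $T_{jl}$ depends only on $(X_i,Y_{ij},Y_{il})_{i\le n}$. With coordinatewise pilot means and nonrandom bandwidths, (2.1) is the projection of such an estimator.

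**Theorem 3.** *Let $r=p$, $M=1$ and $\alpha<\beta/(4\beta+2)$. If $T$ is entrywise, then both $T$ and $\Pi_{\mathcal S_p}(T)$ have maximal risk over $\mathcal P$ at least*
$$c\min\Big\{n^{-\frac{8\alpha\beta}{4\alpha\beta+2\alpha+\beta}},\ p^{-2}\Big\}.$$

For example, let $\beta=2$, $\alpha=1/6$ and $r=p\asymp n^{1/5}$. Estimator (2.2) has risk $O(n^{-4/5})$. Every entrywise estimator, projected or not, has maximal risk at least $cn^{-8/11}$.

For $r\ge\log n$, the bandwidth can also be freed from $\alpha$. Use $\nu=r$, and put $h_l=2^{-l}$ and $l_n=\lceil\log_2n\rceil$. Let $\mathcal B_l$ be the centered Frobenius ball of radius $A'Mh_l^\beta$, and define
$$\check\Sigma(x)=\Pi_{\mathcal C}\Big(\hat\Sigma_{h_1}(x)+\sum_{l=1}^{l_n-1}\Pi_{\mathcal B_l}\big(\hat\Sigma_{h_{l+1}}(x)-\hat\Sigma_{h_l}(x)\big)\Big).$$

**Theorem 4.** *Assume (A1)–(A5), $A\ge A_0$ and $r\ge\log n$. For $A'$ sufficiently large, depending only on $\beta,K,f_0,f_1$,*
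$$E\,d_F^2\big(\check\Sigma(x),\Sigma(x)\big)\le C\psi.$$
*The estimator uses neither $\alpha$ nor $L$.*

**Corollary 2.** *Suppose that $\Sigma_{jj}(x)\ge a/p$ for all $j$ and a known $a>0$, and let $\mathcal R$ be the correlation matrix of $\Sigma(x)$. Take any of the above estimators with risk at most $C\psi$, raise each diagonal entry below $a/p$ to $a/p$, and let $\hat{\mathcal R}$ be the resulting correlation matrix. Then*
$$p^{-2}E\,d_F^2(\hat{\mathcal R},\mathcal R)\le Ca^{-3}(p/r)\psi.$$

The estimators take the scale of the data, $r$ and $\beta$ as known, and the bandwidth choice uses $M$. We do not determine whether the logarithm in the Gaussian part of Theorem 2 can be removed.

## 4. Proofs

Since $Q(h)=\min(t_{N_*}\sigma_{N_*},t_r\sigma_r)$ and $t_N\sigma_N$ is proportional to $N^{2\alpha-1/2}$, we have
$$Q(h)=t_{\bar N}\sigma_{\bar N}\ge\sigma_{\bar N}^2\qquad\text{if }\alpha<1/4.\tag{4.1}$$

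### 4.1. Upper Bounds

The first lemma is a version of the standard nuclear norm bound for spectral thresholding; compare Koltchinskii, Lounici and Tsybakov (2011).

**Lemma 1.** *If $U,B,R$ are symmetric and $\|U\|_{\rm op}\le\tau$, then*
$$\|\Pi_\tau(U+B+R)-U\|_F\le\|R\|_F+\min\{\|B\|_*,(2\tau\|B\|_*)^{1/2}\}.$$

*Proof.* Projections are contractions, so we may assume $R=0$. Let $D=\Pi_\tau(U+B)-U$. The variational inequality for the projection, tested at $U$, gives
$$\|D\|_F^2\le\langle B,D\rangle\le\|B\|_*\|D\|_{\rm op}.$$
Now use $\|D\|_{\rm op}\le\min(\|D\|_F,2\tau)$. ∎

The next lemma is a weighted form of the bound of Koltchinskii and Lounici (2017). We follow the variational proof of Zhivotovskiy (2024).

**Lemma 2.** *Let $N\ge r$, and let $e_1,\dots,e_N$ be independent vectors satisfying the exponential bound in (A3) with a common $\Gamma$. For fixed scalars $|W_b|\le W/N$ and fixed vectors $\Delta_b$, put*
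$$V=\sum_bW_b(e_be_b^\top-Ee_be_b^\top),\quad G=\sum_bW_b(e_b\Delta_b^\top+\Delta_be_b^\top),\quad \bar\Delta=\frac1N\sum_b\|\Delta_b\|^2.$$
*With absolute constants $A_1$ and $C$,*
$$\mathbb P(\|V\|_{\rm op}>A_1W\sigma_N)\le e^{-4r},\quad E\|V\|_F^8\le C\Big(\frac{W^2}N\Big)^4,\quad E\|G\|_F^8\le C\Big(\frac{W^2\bar\Delta}N\Big)^4.$$

*Proof.* Take $W=1$. Minkowski's inequality in an eigenbasis of $\Gamma$ gives $E\|e_b\|^{16}\le C(\operatorname{tr}\Gamma)^8\le C$. For independent centered vectors $\zeta_b$ in a Hilbert space, symmetrization and the Kahane–Khintchine inequality give
$$\Big(E\Big\|\sum_b\zeta_b\Big\|^8\Big)^{1/4}\le C\sum_b(E\|\zeta_b\|^8)^{1/4}.$$
Both moment bounds follow.

For the tail bound, restrict to the range of $\Gamma$ and set $V_0=\Gamma^{-1/2}V\Gamma^{-1/2}$. If $\|z\|,\|z'\|\le3$, the products $(z^\top\Gamma^{-1/2}e_b)(z'^\top\Gamma^{-1/2}e_b)$ are independent and uniformly subexponential. For $\lambda=c\sqrt{rN}\le cN$, it follows that
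$$Ee^{\lambda z^\top V_0z'}\le e^{C\lambda^2/N}\le e^{Cr}.$$
Let $\pi=\mathcal N(0,\Gamma)$ and
$$\Phi=\iint_{\|z\|,\|z'\|\le3}e^{\lambda z^\top V_0z'}\,d\pi(z)\,d\pi(z').$$
By Markov's inequality, $\log\Phi\le(C+4)r$ with probability at least $1-e^{-4r}$.

For a unit vector $u$, let $\pi_u$ be the law of $\sqrt r\,\Gamma^{1/2}u+\zeta$, where $\zeta\sim\pi$ is conditioned on $\|\zeta\|\le2$. The conditioning event has probability at least $3/4$. This law has mean $\sqrt r\,\Gamma^{1/2}u$, is supported in the ball of radius 3, and satisfies
$$\mathrm{KL}(\pi_u,\pi)\le r/2+\log(4/3)\le r.$$
Jensen's inequality under $\pi_u\otimes\pi_{u'}$ gives $\lambda r\,u^\top Vu'\le2r+\log\Phi$, simultaneously for all unit $u,u'$. This proves the tail bound. ∎

*Proof of Theorem 1.* The bound $C/r$ holds because the estimator and the target lie in $\mathcal C$. For the other bound, we prove the stronger statement
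$$d_F\big(\hat\Sigma_h(x),\Sigma(x)\big)\le C_1Mh^\beta+Z_h,\qquad Z_h\ge0,\quad EZ_h^4\le Cv(h)^2,\tag{4.2}$$
where $C_1$ depends only on $\beta,K,f_0,f_1$. This is trivial if $nh<1$, so assume $nh\ge1$.

*Step 1: the design.* The interval $I$ contains $[x-h,x]$ or $[x,x+h]$. By (A1) and (A2), $E\Lambda\succeq cnhI_{\ell+1}$. Each entry of $\Lambda$, and also $m$, is a sum of $n$ independent bounded variables with variances $O(h)$. Bernstein's inequality gives an event $\mathcal E$, determined by the ages, with $\mathbb P(\mathcal E^c)\le Ce^{-cnh}$, on which
$$f_0nh/2\le m\le4f_1nh,\qquad \lambda_{\min}(\Lambda)\ge cnh.$$
On $\mathcal E$ we have $\omega\le\omega_0$, where $\omega_0$ depends only on $\beta,K,f_0,f_1$.

The error never exceeds $2r^{-1/2}$. Hence $\mathcal E^c$ contributes at most $C(nh)^{-2}$ to its fourth moment. So does $\mathcal E\cap\{m<2r\}$, on which $r\ge cnh$. From now on, condition on a value $m\ge\max(2r,f_0nh/2)$, work on $\mathcal E$, and write
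$$[Z]_4=\{E(|Z|^4\mathbf 1_{\mathcal E}\mid m)\}^{1/4}.$$

Given $m$, the ages in $I$ are an ordered i.i.d. sample with density at least $f_0/(2f_1h)$. By the probability integral transform, their gaps are at most $2f_1h/f_0$ times uniform spacings. Any $k$ specified uniform spacings all exceed $z$ with probability $(1-kz)_+^m\le e^{-kmz}$. Each of the $N$ blocks contains at least $\lfloor m/N\rfloor-1\ge m/(3N)$ gaps. Its smallest gap is therefore stochastically dominated by an exponential variable with mean $CN/(n^2h)$.

For the pair selected in block $b$, put
$$e_b=\frac{\varepsilon_{a+1}-\varepsilon_a}{\sqrt2},\qquad \Delta_b=\frac{\mu(X_{a+1})-\mu(X_a)}{\sqrt2},\qquad \bar\Sigma_b=\frac{\Sigma(X_a)+\Sigma(X_{a+1})}2.$$
For $r\le N\le m/2$, Lemma 2 applies given the ages, with $W=2\omega$. Denote its quantities by $V_N,G_N,\bar\Delta_N$. The gap bound, (A4) and Minkowski's inequality give
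$$[\bar\Delta_N]_4\le Ct_N,\qquad \bar\Delta_N\le L^2.\tag{4.3}$$

*Step 2: decomposition at one scale.* We have
$$\hat S_N=\Sigma(x)+R+H_N+V_N+G_N+\sum_bW_b\Delta_b\Delta_b^\top,$$
where
$$R=\sum_iw_i\Sigma(X_i)-\Sigma(x),\qquad H_N=\sum_b\sum_{i\in b}w_i\{\bar\Sigma_b-\Sigma(X_i)\}.$$
The term $R$ is the same at every scale. Taylor's theorem gives $\|R\|_F\le\omega Mh^\beta$. We claim that, with $A_2=8\max(1,\ell^2)$,
$$\|H_N\|_F\le A_2\omega\sigma_N+A_2\omega Mh^\beta N^{-\min(\beta,1)}.\tag{4.4}$$
The age ranges of the blocks sum to at most $2h$, and $\sum_{i\in b}|w_i|\le2\omega/N$. For $\beta\le1$, concavity therefore gives $\|H_N\|_F\le2\omega M(2h/N)^\beta$.

For $\beta>1$, take any $y\in[0,1]$ and a subinterval of $[0,1]$ of length $h$ with endpoint $y$. There, the degree $\ell$ Taylor polynomial of $\Sigma$ at $y$ has Frobenius norm at most $r^{-1/2}+Mh^\beta$. Markov's polynomial inequality, applied to its linear functionals, gives
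$$\|\Sigma'(y)\|_F\le2\ell^2(r^{-1/2}+Mh^\beta)/h.$$
Thus $\|H_N\|_F\le8\ell^2\omega(r^{-1/2}+Mh^\beta)/N$, which proves (4.4).

Now split three of the terms.

- Write $H_N=H_N'+H_N''$, using scalar multiples of $H_N$ whose Frobenius norms are bounded by the first and second terms of (4.4), respectively.
- Put $V_N'=V_N\mathbf 1\{\|V_N\|_{\rm op}\le2A_1\omega\sigma_N\}$ and $V_N''=V_N-V_N'$.
- Put $G_N'=\Pi_{\sigma_N}(G_N)$ and $G_N''=G_N-G_N'$. Since $(|z|-\sigma)_+\le z^2/\sigma$, we have $\|G_N''\|_*\le\|G_N\|_F^2/\sigma_N$.

With $U_N=H_N'+V_N'+G_N'$ and $B_N=G_N''+\sum_bW_b\Delta_b\Delta_b^\top$, we obtain
$$\hat S_N=\Sigma(x)+U_N+B_N+(R+H_N''+V_N''),\qquad \|U_N\|_{\rm op}\le A_3\omega\sigma_N,$$
where $A_3=A_2+2A_1+1$. Lemma 2, (4.3) and the Cauchy–Schwarz inequality give
$$[\|B_N\|_*]_4\le Ct_N,\qquad [\|V_N''\|_F]_4\le Ce^{-r/2}N^{-1/2},\qquad [\|U_N\|_F]_4\le CN^{-1/2}.\tag{4.5}$$
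The first bound uses $N\sigma_N\ge1$.

*Step 3: combining the scales.* Take $A_0=3A_3$. Then
$$\|\Sigma(x)+U_{N_0}\|_{\rm op}\le\tau_0,\qquad \|U_{N_j}-U_{N_{j-1}}\|_{\rm op}\le\tau_j\quad(j\ge1).$$
Apply Lemma 1 to each summand of (2.2), with these matrices in the role of $U$. They sum to $\Sigma(x)+U_{N_J}$, and $R$ occurs only in the first summand. As $\Pi_{\mathcal C}$ cannot increase the error,
$$\begin{aligned}d_F\big(\hat\Sigma_h(x),\Sigma(x)\big)\le{}&\Big(\|R\|_F+2\sum_j\|H_{N_j}''\|_F\Big)+\|U_{N_J}\|_F\\&+2\sum_j\|V_{N_j}''\|_F+\sum_j\min\{T_j,(2\tau_jT_j)^{1/2}\},\end{aligned}\tag{4.6}$$
where $T_0=\|B_{N_0}\|_*$ and $T_j=\|B_{N_j}\|_*+\|B_{N_{j-1}}\|_*$.

The first term is at most $C_1Mh^\beta$, by geometric summation. Since $N_J>m/4$, the second has $[\cdot]_4$ norm at most $C(nh)^{-1/2}$.

The squared $[\cdot]_4$ norm of the third term is at most $C\{e^{-r}/\nu+1/(nh)\}$. If $\nu=\lceil\bar N\rceil$, then $e^{-r}/\nu\le\sigma_{\bar N}^2\le v(h)$, by (3.1) and (4.1). If $\nu=r\ge\log n$, then $e^{-r}/\nu\le1/n$.

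By (4.5), the last term of (4.6) has $[\cdot]_4$ norm at most a constant times
$$\min\{t_{N_0},(t_{N_0}/r)^{1/2}\}+\sum_{j=1}^J\min\{t_{N_j},(t_{N_j}\sigma_{N_j})^{1/2}\}.\tag{4.7}$$
For $\alpha\ge1/4$, this is at most $Ct_{N_J}\le Cn^{-2\alpha}\le Cn^{-1/2}$.

Let $\alpha<1/4$. Since $N_0\le2\bar N$, the first minimum in (4.7) is at most $C\sqrt{Q(h)}$: use its first entry if $\bar N=N_*$, and its second if $\bar N=r$. If $j\ge1$ and $N_j\le\bar N$, then $\bar N=N_*$, so
$$t_{N_j}=\sqrt{Q(h)}\,(N_j/\bar N)^{2\alpha}.$$
If $N_j>\bar N$, then (4.1) gives
$$(t_{N_j}\sigma_{N_j})^{1/2}=\sqrt{Q(h)}\,(N_j/\bar N)^{\alpha-1/4}.$$
Both series are geometric, so (4.7) is at most $C\sqrt{Q(h)}$. Averaging over $m$ proves (4.2). ∎

*Proof of Theorem 4.* Take $A'\ge2C_1+1$. Let $k\le l_n$ be the smallest index with $M^2h_k^{2\beta}\le v(h_k)$. If there is none, then $M^2h_{l_n}^{2\beta}>v(h_{l_n})\ge1$. Monotonicity gives $\psi=1/r$, and the claim is trivial.

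Otherwise, telescoping up to $k$ and using (4.2) gives
$$d_F\big(\check\Sigma(x),\Sigma(x)\big)\le CMh_k^\beta+Z_{h_k}+\sum_{l<k}\big(Z_{h_l}+Z_{h_{l+1}}-Mh_l^\beta\big)_+.$$
The function $v$ is decreasing and satisfies $v(h/2)\le4v(h)$. If $k>1$, minimality therefore gives $M^2h_{k-1}^{2\beta}>v(h_k)/4$. By $(z-b)_+\le z^2/b$ and (4.2), the last sum has $L^2$ norm at most
$$C\sum_{l<k}\frac{v(h_k)}{Mh_l^\beta}\le C\sqrt{v(h_k)}.$$
The risk is thus at most $C\min\{1/r,v(h_k)\}$. Finally, $v(h)\ge v(h_k)/4$ for $h\le2h_k$, while $M^2h^{2\beta}\ge v(h_k)/4$ for $2h_k<h\le1/2$. Hence the risk is at most $C\psi$. ∎

*Proof of Corollary 2.* Write $\Sigma=\Sigma(x)$, and let $S$ be the modified estimator. The modification does not increase the error. We have
$$\hat{\mathcal R}_{jl}-\mathcal R_{jl}=\frac{S_{jl}-\Sigma_{jl}}{\sqrt{S_{jj}S_{ll}}}+\mathcal R_{jl}\Big(\sqrt{\frac{\Sigma_{jj}\Sigma_{ll}}{S_{jj}S_{ll}}}-1\Big).$$
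The parenthesis has absolute value at most $(p/a)\max_{i\in\{j,l\}}|S_{ii}-\Sigma_{ii}|$. Also, $\sum_l\mathcal R_{jl}^2\le\|\mathcal R\|_{\rm op}$. Therefore
$$d_F(\hat{\mathcal R},\mathcal R)\le3(p/a)\|\mathcal R\|_{\rm op}^{1/2}d_F(S,\Sigma).$$
Use $\|\mathcal R\|_{\rm op}\le p/(ar)$ to conclude. ∎

### 4.2. Lower Bounds

We use two published results.

**(F1)** For $1\le k\le r/2$, there is a set $\mathcal V$ of rank $k$ orthogonal projections in $\mathbb R^r$ with $\log(1+|\mathcal V|)\ge kr/2$ and pairwise Frobenius distances at least $c\sqrt k$, where $c$ is absolute. This follows from Szarek's entropy bound for the Grassmann manifold (Pajor, 1998). For $r=k=1$, take $\mathcal V=\{1\}$.

**(F2)** For probability laws $\mathbb P_0,\dots,\mathbb P_q$, $q\ge1$, and disjoint events $E_0,\dots,E_q$, Birgé's inequality (Massart, 2007, Corollary 2.18) gives
$$\min_j\mathbb P_j(E_j)\le\max\Big\{0.85,\ \frac{\max_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)}{\log(1+q)}\Big\}.$$

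Hiding a change of variance in a random mean is the idea of Wang et al. (2008) and Shen et al. (2020). Our scalar building block uses three devices found in Aronow and Lopatto (2026): a likelihood quadratic in the mean, bumps whose squares sum to one, and factorization over clusters of design points. We place copies of this block in an unknown subspace, whose dimension is then optimized.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi_0(0)=1$. Let $\chi(y)=\chi_0((y-x)/h)$. When $h=1/2$, we also allow $\chi\equiv1$. In either case, the support of $\chi$ in $[0,1]$ lies in an interval of length at most $2h$.

Let $\varphi(u)=\cos(\pi u/2)\mathbf 1\{|u|\le1\}$, so that $\sum_{l\in\mathbb Z}\varphi^2(u-l)=1$. For $0<\theta\le1/128$, $0<\delta\le h$ and independent random signs $\xi_l$, put
$$g(y)=\sqrt\theta\,\chi(y)\sum_l\xi_l\varphi(y/\delta-l).$$
Then $Eg=0$, $Eg^2=\theta\chi^2$ and $g^2\le2\theta\chi^2$. Moreover,
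$$|g(y)-g(z)|\le C\sqrt\theta\min(1,|y-z|/\delta)\le C\sqrt\theta\,(|y-z|/\delta)^\alpha.\tag{4.8}$$

**Lemma 3.** *Let $\lambda$ be a probability measure, and let $s_1,s_2$ have mean zero and $L^2(\lambda)$ norms at most $\kappa$. Assume $6\kappa^2\theta\le1$ and $n\delta\le1/8$. Given the signs, let $(X_i,Z_i)$ be i.i.d., with $X_i$ uniform and with $Z_i\mid X_i=y$ having $\lambda$-density*
$$1+g(y)s_1(z)+\{g^2(y)-\theta\chi^2(y)\}s_2(z).\tag{4.9}$$
*The law of the sample, averaged over the signs, has Kullback–Leibler divergence at most $C\kappa^4\theta^2n^2h\delta$ from $(\mathrm{Unif}\otimes\lambda)^n$.*

*Proof.* Condition on the ages and write the $i$th density as $1+\zeta_i$. Each $\zeta_i$ has mean zero under $\lambda$, and also under the signs. Its squared $L^2(\lambda)$ norm is at most $a=6\kappa^2\theta\le1$.

Join two ages in the support of $\chi$ if they are less than $2\delta$ apart. Distinct connected components use disjoint sets of signs, so the averaged likelihood ratio factors over components. For a component of size $j$, its factor is
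$$1+\sum_{S:\,|S|\ge2}E_\xi\prod_{i\in S}\zeta_i,$$
where $S$ ranges over subsets of the component. The summands are orthogonal under the product measure. By Jensen's inequality, the component has chi-squared divergence, and hence Kullback–Leibler divergence, at most $2^ja^2$. Singletons contribute zero.

Listing the ages of a component in increasing order shows that the expected number of components of size $j$ is at most $n^j\,2h\,(2\delta)^{j-1}$. The total divergence is therefore at most
$$4nha^2\sum_{j\ge2}(4n\delta)^{j-1}\le32a^2n^2h\delta.\qquad∎$$

*The hypotheses.* Take $\lambda=\mathcal N(0,1)$, $s_1(z)=\sqrt e\sin z$ and $s_2(z)=1-\sqrt e\cos z$. These functions are bounded by 3 and have mean zero, and $\int zs_1\,d\lambda=\int z^2s_2\,d\lambda=1$. Thus (4.9) is a density with values in $[0,2]$, mean $g(y)$ and variance $1-\theta\chi^2(y)$. For independent draws $Z,Z'$ from it,
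$$Ee^{u(Z-EZ)}\le E\cosh\{u(Z-Z')\}\le1+4(e^{u^2}-1)\le e^{4u^2}.\tag{4.10}$$

Embed $\mathbb R^r$ in $\mathbb R^p$. For a rank $k$ projection $P$, choose an orthonormal basis $o_1,\dots,o_r$ of $\mathbb R^r$ with $P=\sum_{j\le k}o_jo_j^\top$. Let $X$ be uniform and
$$Y=(8r)^{-1/2}\sum_{j\le r}Z^{(j)}o_j.$$
Given $X$ and the signs, the $Z^{(j)}$ are independent. For $j\le k$ they follow (4.9), each with its own sequence of signs. For $j>k$ they are standard normal. Let $\mathbb P_P$ be the law of the sample, averaged over all signs. Under the null law $\mathbb P_0$, corresponding to $P=0$, every $Z^{(j)}$ is standard normal.

For every choice of signs, (4.10) gives (A3) with $\Gamma=I_r/r$, and the covariance is
$$\Sigma_P(y)=(8r)^{-1}\{I_r-\theta\chi^2(y)P\}.$$
By (4.8) and scaling, (A4) and (A5) hold provided that, respectively,
$$\theta k/r\le c\delta^{2\alpha},\tag{4.11}$$
$$\theta^2k/r^2\le cM^2h^{2\beta}\quad\text{or}\quad\chi\equiv1.\tag{4.12}$$

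The targets $\Sigma_P(x)$, $P\in\mathcal V\cup\{0\}$, are separated by $c\theta\sqrt k/r$. Suppose that $\mathrm{KL}(\mathbb P_P,\mathbb P_0)\le kr/4$ for all $P\in\mathcal V$. By (F1) and (F2), every estimator then errs by half this separation, with probability at least $0.15$, under one of the hypotheses. Consequently,
$$\inf_T\sup_{\mathcal P}E\,d_F^2(T,\Sigma(x))\ge c\,\theta^2k/r^2.\tag{4.13}$$

*Proof of Theorem 2.* Put $\bar v(h)=\min\{1/r,v(h)\}$. If $M^22^{-2\beta}\le\bar v(1/2)$, choose $h=1/2$ and $\chi\equiv1$. Otherwise, continuity gives $h<1/2$ with $M^2h^{2\beta}=\bar v(h)$. In both cases $\psi\le2\bar v(h)$, and (4.12) holds whenever $\theta^2k/r^2\le c\bar v(h)$.

Let $k_0=\max(1,\lfloor r/2\rfloor)\ge r/3$, and let $\eta>0$ be a sufficiently small constant.

*Case 1: $nh\le r$ or $Q(h)\le1/(nh)$.* Here $\bar v(h)\asymp\min\{1/r,1/(nh)\}$. Replace (4.9) by $\mathcal N(0,1-\theta\chi^2(y))$. The mean is then zero, so (4.11) is not needed. Take
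$$k=k_0,\qquad \theta^2=\eta^2\min\{1,r/(nh)\}.$$
Then $\mathrm{KL}(\mathbb P_P,\mathbb P_0)\le2nhk\theta^2\le kr/4$ and $\theta^2k/r^2\asymp\eta^2\bar v(h)$. Hence (4.12) holds, and (4.13) proves the claim with Gaussian errors.

*Case 2: $nh>r$ and $Q(h)>1/(nh)$.* Here $\bar v(h)\asymp\min\{1/r,Q(h)\}$, and (3.1) forces $\alpha<1/4$. Since $1/(rN_*)\ge Q(h)$, we also have $\bar N\le nh$. Write $t=t_{\bar N}$ and $\sigma=\sigma_{\bar N}$, so that $t\ge\sigma$. Choose
$$\delta=\frac{\bar N}{8n^2h},\qquad \theta=\eta r\sigma\le\eta,\qquad k=\lfloor\min(t/\sigma,k_0)\rfloor.$$
Then $n\delta\le1/8$ and $\delta\le h$. Condition (4.11) follows from $\theta k/r\le\eta t=\eta(8\delta)^{2\alpha}$. By (4.1),
$$\theta^2k/r^2=\eta^2\sigma^2k\asymp\eta^2\min\{Q(h),1/\bar N\}=\eta^2\min\{Q(h),1/r\}.$$
The last equality is immediate if $\bar N=r$. Otherwise $Q(h)=1/(r\bar N)$, and both minima equal $Q(h)$. Thus (4.12) holds.

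Given the ages, the $k$ perturbed coordinate sequences are independent under $\mathbb P_P$. Lemma 3 gives
$$\mathrm{KL}(\mathbb P_P,\mathbb P_0)\le Ck\theta^2n^2h\delta\le C\eta^2kr\le kr/4.$$
Now (4.13) gives the lower bound $c\psi$.

*Gaussian errors in Case 2.* Divide $\theta$ by $\log n$, make the $\xi_l$ standard normal, and replace (4.9) by $\mathcal N(g(y),1-\theta\chi^2(y))$. Given the ages, the $n$ values of one perturbed coordinate have mixture law $\mathcal N(0,I_n+O)$, with $I_n+O\succeq I_n/2$. The diagonal of $O$ is zero. Its other entries are bounded in absolute value by $\theta$, and vanish unless both ages lie in the support of $\chi$, less than $2\delta$ apart. The divergence per coordinate is thus at most
$$E\|O\|_F^2\le8\theta^2n^2h\delta,$$
so (F2) applies as before.

At most $k(1/\delta+2)\le5n^3$ coefficients affect the mean. With probability at least $0.95$, all have absolute value at most $C\sqrt{\log n}$. On this event (A4) holds for small $\eta$, because $\theta$ was divided by $\log n$. Some Gaussian law in $\mathcal P$ therefore has error probability at least $0.15-0.05$. The squared separation is now of order $\bar v(h)/\log^2n$, which proves the last assertion. ∎

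*Proof of Corollary 1.* The first statement combines Theorems 1 and 2. For the second, $h^{2\beta}$ crosses the decreasing function $\max\{1/(nh),Q(h)\}$ at a unique $h_*\le1$. The infimum defining $\psi$ has order $h_*^{2\beta}$, and this order is attained at $h_*/2$. Solving the three power equations gives (1.2). ∎

*Proof of Theorem 3.* Put $\rho_0=n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$ and $\rho=\min(\rho_0,1/p)$. Use the hypotheses built from (4.9), with $\chi(y)=\chi_0((y-x)/h)$ and
$$h=\tfrac12\rho_0^{1/\beta},\qquad \delta=\tfrac18\rho_0^{1/(2\alpha)},\qquad \theta=\eta p\rho,\qquad k=1,\qquad o_1=p^{-1/2}(1,\dots,1)^\top.$$
The restriction on $\alpha$ gives $n\delta\le1/8$ and $\delta\le h$. Conditions (4.11) and (4.12) hold for small $\eta$, and $n^2h\delta\rho_0^2=1/16$. Every entry of $\Sigma_0(x)-\Sigma_P(x)$ equals $2d$, where $d=\eta\rho/(16p)$.

Fix $j,l$, and let $Z\sim\mathcal N(0,I_p)$. Relative to the null, the conditional density of coordinates $j,l$ has the form (4.9), with $s_i$ replaced by $E\{s_i(o_1^\top Z)\mid Z_j,Z_l\}$. In the Hermite expansion of $s_i$, this conditioning multiplies the squared norm of the degree $q$ term by at most $\min(1,2/p)^q$. There is no constant term, so Lemma 3 applies with $\kappa^2=18/p$.

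The data available to $T_{jl}$ therefore have divergence at most
$$C(\theta/p)^2n^2h\delta\le C\eta^2.$$
By Pinsker's inequality, for small $\eta$, the event $|T_{jl}-\Sigma_{jl}(x)|\ge d$ has probability at least $1/4$ on average over the two hypotheses.

Under both hypotheses, $\lambda_{\min}(\Sigma(x))\ge1/(16p)\ge pd$. The matrix $\Pi_{\mathcal S_p}(T)$ either equals $T$ or is singular. The squared errors of both $T$ and its projection are consequently at least
$$\min\{\|T-\Sigma(x)\|_F^2,\ p^2d^2\}\ge d^2\,\#\{(j,l):|T_{jl}-\Sigma_{jl}(x)|\ge d\}.$$
Averaging gives risk at least $p^2d^2/4=c\rho^2$. ∎
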